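\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\st}{s.t.}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{On the Limits of the Product Property in Upper Bounding Shannon Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lov\'asz number bounds the Shannon capacity of a graph from above. Bi and Tang generalized it by putting other cones of copositive matrices in place of the semidefinite cone. They proved that cones with a product property, subject to a normalization, never give a smaller value. We determine how far the assumption of a cone can be relaxed. For arbitrary sets of copositive matrices with the product property, a single entry below $-1$ already forces the same conclusion. This threshold is sharp: polytopes with the product property and no entry below $-1$ realize the Haemers bound. Our main result is that the barrier returns when the size of the program is limited. Suppose the sets are closed under permuting and duplicating indices and lie in polynomial-size semidefinite inner approximations of the copositive cone. If the resulting bound is submultiplicative and exact on two isolated vertices, then it is at least the Lov\'asz number on every graph.
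\end{abstract}

\section{Introduction}

The \emph{Shannon capacity} of a graph $G$ measures how fast one can communicate without error over a channel whose confusable pairs of inputs are the edges of $G$ \cite{Shannon}. Write $i \sim_G j$ when the vertices $i$ and $j$ are equal or adjacent. In the \emph{strong product} $G \boxtimes H$, the vertices are pairs, and $(i,j) \sim (k,l)$ exactly when $i \sim_G k$ and $j \sim_H l$. With $\alpha$ for the independence number and $G^k$ for the $k$th strong power, the capacity is
\[
\Theta(G)=\sup_k \alpha(G^k)^{1/k}.
\]

The standard way to bound $\Theta$ from above is to find a function $f \geq \alpha$ that is \emph{submultiplicative}:
\begin{equation}\label{eq:sub}
f(G \boxtimes H) \leq f(G)f(H).
\end{equation}
The classical examples are the Lov\'asz number $\vartheta$ \cite{Lovasz} and the minimum rank bound of Haemers \cite{Haemers}. Neither dominates the other. On the pentagon they equal $\sqrt5$ and $3$, whereas on the complement of the Schl\"afli graph the first is $9$ and the second is at most $7$. The recent trace norm bound of Li \cite{Li} also falls below $\vartheta$ on some graphs. Among these three, only $\vartheta$ comes with a small semidefinite program (SDP), so one would like to know whether some other small SDP can do better.

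Bi and Tang \cite{BT} studied this question by changing the cone in the SDP for $\vartheta$. They isolated a \emph{product property} of the cones that implies \eqref{eq:sub}. They then showed that cones with this property cannot improve on $\vartheta$, provided the bound is exact on two isolated vertices. Their remaining question, whether Schrijver's variant $\vartheta'$ \cite{Schrijver} bounds the capacity, was answered negatively by Sason \cite{Sason}. A theorem of Ac\'in, Duan, Roberson, Sainz and Winter \cite{ADRSW} gives a related obstruction: a submultiplicative $f$ with $\alpha \leq f \leq \vartheta$ on all graphs must equal $\vartheta$. That statement leaves room for bounds which, like the one of Haemers, are smaller than $\vartheta$ on some graphs and larger on others.

The product property yields a valid bound whether or not the sets involved are cones, but the impossibility proof in \cite{BT} scales matrices by arbitrarily large factors. We ask how much of the barrier survives without such scaling. Section~\ref{sec:setup} describes the programs. In Section~\ref{sec:product}, we show that one matrix entry below $-1$ can replace both the cone assumption and the normalization, and that without such an entry the barrier can fail, even for polytopes. Section~\ref{sec:size} contains the main result: for sets closed under permuting and duplicating indices, the cone assumption can be traded for polynomial semidefinite size. There we keep the normalization, but weaken the product property to \eqref{eq:sub}.

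\section{Copositive Relaxations for the Independence Number}\label{sec:setup}

We follow the notation of \cite{BT}, with a few additions:
\begin{itemize}
\item $I$, $J_n$ and $\one$ are the identity matrix, the all-ones matrix and the all-ones vector.
\item $A_G$ is the adjacency matrix of $G$, and $\bar K_N$ is the edgeless graph on $N$ vertices.
\item $\mathcal P_n$ and $\mathcal N_n$ consist of the symmetric $n \times n$ matrices that are positive semidefinite and entrywise nonnegative, respectively.
\item $\mathcal C_n$ consists of the copositive matrices, the symmetric $Q$ with $x^TQx \geq 0$ whenever $x \geq 0$.
\item $\langle X,Y\rangle=\tr(XY)$, and $|\cdot|$ applied to a vector or matrix is the entrywise absolute value.
\item $\Lambda=2I-J_2$, the $2 \times 2$ matrix with $1$ on the diagonal and $-1$ elsewhere.
\end{itemize}

Let $\mathcal A_n \subseteq \mathcal C_n$ be arbitrary sets. For a graph $G$ on $[n]=\{1,\dots,n\}$, define
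\begin{equation}\label{eq:prog}
\begin{split}
f(G)=\inf \quad & \lambda \\
\st \quad & Y-J_n \in \mathcal A_n, \\
& Y_{ii}=\lambda \quad \text{for all } i, \\
& Y_{ij}=0 \quad \text{whenever } i \not\sim_G j,
\end{split}
\end{equation}
with $f(G)=\infty$ if there is no feasible $Y$. Testing copositivity on the indicator vector of an independent set gives $f \geq \alpha$. The choice $\mathcal A_n=\mathcal C_n$ gives equality, because the Motzkin--Straus theorem \cite{MS,KP} says that
\begin{equation}\label{eq:ms}
\alpha(G)(I+A_G)-J_n \in \mathcal C_n.
\end{equation}
The choices $\mathcal P_n$ and $\mathcal P_n+\mathcal N_n$ give $\vartheta$ and $\vartheta'$. We will also use the dual forms of these two numbers \cite{Lovasz,Schrijver}:
\begin{align}
\vartheta(G)&=\max\{\langle J_n,X\rangle : X \in \mathcal P_n,\ \tr X=1,\ X_{ij}=0 \text{ on all edges}\}, \label{eq:theta}\\
\vartheta'(G)&=\max\{\langle J_n,X\rangle : X \in \mathcal P_n \cap \mathcal N_n,\ \tr X=1,\ X_{ij}=0 \text{ on all edges}\}. \label{eq:thetaprime}
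\end{align}

\begin{definition}[\cite{BT}]
The sets $\mathcal A_n$ have the \emph{product property} if
\[
Q \odot R:=(Q+J_n) \otimes (R+J_m)-J_{nm} \in \mathcal A_{nm}
\]
for all $Q \in \mathcal A_n$ and $R \in \mathcal A_m$.
\end{definition}

Under this property, the Kronecker product of feasible matrices for $G$ and $H$ is feasible for $G \boxtimes H$. Hence \eqref{eq:sub} holds and $f \geq \Theta$. The theorem of Bi and Tang states that if the $\mathcal A_n$ are cones with the product property and $\Lambda \in \mathcal A_2$, then $\mathcal A_n \subseteq \mathcal P_n$, and therefore $f \geq \vartheta$. The normalization $\Lambda \in \mathcal A_2$ ensures $f(\bar K_2)=2$.

\section{Product Property Without Cones}\label{sec:product}

The proof in \cite{BT} takes a product with a large multiple of $\Lambda$ in order to simulate a signed vector by a nonnegative one. High Kronecker powers of any matrix with a negative entry can do the same job. This settles, for copositive matrices, the analogue of the question about tensor-stable positive maps studied in \cite{MRW}.

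\begin{lemma}\label{lem:dichotomy}
Let $\mathcal B$ be a set of copositive matrices, of any sizes, that is closed under Kronecker products. Then all its members are entrywise nonnegative, or all are positive semidefinite.
\end{lemma}
\begin{proof}
Suppose $Z \in \mathcal B$ has $Z_{st}<0$. Copositivity forces $s \neq t$, $Z_{ss}>0$, $Z_{tt}>0$, and
\[
c:=-Z_{st}/\sqrt{Z_{ss}Z_{tt}} \in (0,1].
\]
With $e_s,e_t$ the standard basis vectors, put $b=e_s/\sqrt{Z_{ss}}-e_t/\sqrt{Z_{tt}}$ and $a=|b|$. Then
\[
a^TZa=2-2c, \qquad b^TZb=2+2c, \qquad a^TZb=0.
\]
Take any $Y \in \mathcal B$ and any real vector $w$. The vector $x=a^{\otimes k} \otimes |w|+b^{\otimes k} \otimes w$ is nonnegative, so
\[
0 \leq x^T(Z^{\otimes k} \otimes Y)x=(2-2c)^k\,|w|^TY|w|+(2+2c)^k\,w^TYw.
\]
Dividing by $(2+2c)^k$ and letting $k \to \infty$ gives $w^TYw \geq 0$.
\end{proof}

\begin{theorem}\label{thm:entry}
Suppose the sets $\mathcal A_n \subseteq \mathcal C_n$ have the product property, and some matrix in one of them has an entry smaller than $-1$. Then $Q+J_n \in \mathcal P_n$ for all $n$ and all $Q \in \mathcal A_n$, and $f(G) \geq \vartheta(G)$ for every graph $G$.
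\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:dichotomy} applied to the matrices $Q+J_n$. Consequently, a feasible $Y$ in \eqref{eq:prog} is the Gram matrix of some vectors $y_1,\dots,y_n$. Let $z$ be the point of their convex hull nearest to the origin. We have $\|z\| \geq 1$ because $Y-J_n$ is copositive, and $y_i^Tz \geq \|z\|^2$ by the choice of $z$. Thus $h_i:=y_i^Tz/\|z\| \geq 1$.

Every vector $y_i/h_i$ has component $1$ in the direction of $z$, so the Gram matrix $Y'$ of these vectors satisfies $Y'-J_n \in \mathcal P_n$. It vanishes wherever $Y$ does, and its diagonal entries are at most $\lambda$. Raising them to $\lambda$ shows that $\vartheta(G) \leq \lambda$.
\end{proof}

For example, it suffices that $(1+\varepsilon)\Lambda \in \mathcal A_2$ for one $\varepsilon>0$. The theorem also classifies the cones with the product property, without any normalization. If some member has a negative entry, it can be scaled below $-1$. Then $tQ+J_n \in \mathcal P_n$ for every $Q \in \mathcal A_n$ and $t>0$, so $\mathcal A_n \subseteq \mathcal P_n$ for all $n$. Otherwise $\mathcal A_n \subseteq \mathcal N_n$ for all $n$, and \eqref{eq:prog} is infeasible unless $G$ is complete.

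The next examples show that the threshold $-1$ is sharp. They also show that, in the theorem of Bi and Tang, the product property cannot simply be replaced by \eqref{eq:sub}.

\begin{theorem}\label{thm:examples}
Let $F$ be a graph invariant that does not increase when edges are added and satisfies $\alpha(G) \leq F(G) \leq \chi(\bar G)$.
\begin{enumerate}
\item If $F$ is submultiplicative, there are polytopes $\mathcal A_n \subseteq \mathcal C_n$ with the product property and no entry below $-1$ for which $f=F$.
\item There are polyhedral cones $\mathcal A_n \subseteq \mathcal C_n$ for which $f=F$.
\end{enumerate}
In both cases the sets are invariant under permutations of the indices, and $0,\Lambda \in \mathcal A_2$.
\end{theorem}
\begin{proof}
For the first part, let $\mathcal A_n$ be the convex hull of the matrices
\[
\mu(I+A_H)-J_n, \qquad H \text{ a graph on } [n], \quad F(H) \leq \mu \leq n.
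\]
This is a polytope, and it lies in $\mathcal C_n$ by \eqref{eq:ms}. Since $(I+A_G) \otimes (I+A_H)=I+A_{G \boxtimes H}$, the listed matrices are closed under $\odot$. So are their convex hulls, because $\odot$ is affine in each argument. Clearly $f(G) \leq F(G)$. Conversely, a feasible $Y$ is a convex combination of nonnegative matrices $\mu(I+A_H)$. Each $H$ with positive weight must be a subgraph of $G$, so each such $\mu$ is at least $F(G)$. Hence $\lambda \geq F(G)$.

For the second part, let $\mathcal A_n$ be the convex cone generated by the matrices
\[
Q_H=F(H)I+n^2A_H-J_n.
\]
They are copositive by \eqref{eq:ms}, and again $f(G) \leq F(G)$. If $G$ is complete, then $F(G)=1 \leq f(G)$. Otherwise, let $Y-J_n=\sum_Hc_HQ_H$ be feasible, with $c_H \geq 0$. Let $a$ be the total weight of the subgraphs of $G$, and $b$ the total weight of the other graphs. For a pair $e$ of distinct nonadjacent vertices of $G$, let $b_e$ be the weight of the graphs that contain $e$ as an edge. The constraint at $e$ reads $n^2b_e=a+b-1$. There are at most $n^2/2$ such pairs, so
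\[
b \leq \sum_eb_e \leq \frac{a+b-1}{2}.
\]
It follows that $a \geq 1$, and $\lambda-1=\sum_Hc_H(F(H)-1) \geq F(G)-1$.

Permutation invariance is clear in both constructions, as is $0,\Lambda \in \mathcal A_2$.
\end{proof}

The first part applies to the Haemers bound, so convex programs with the product property can beat $\vartheta$. It also applies to every point of the asymptotic spectrum of graphs. Zuiddam \cite{Zuiddam} proved that $\Theta(G)$ is the minimum of these points, so for each $G$ some such program attains $\Theta(G)$. The second part applies to $F=\Theta$ itself. All these programs, however, are described by listing every graph on $n$ vertices.

\section{Optimality of the Lov\'asz Number Among Small Programs}\label{sec:size}

We now ask whether an improvement of this kind can have a short description. A set has a \emph{semidefinite lift of size} $r$ if it is a linear image of the intersection of $\mathcal P_r$ with an affine subspace.

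\begin{definition}
The sets $\mathcal A_n$ have \emph{polynomial size} if there are sets $\mathcal K_n$ with $\mathcal A_n \subseteq \mathcal K_n \subseteq \mathcal C_n$ that have semidefinite lifts of size $n^{O(1)}$. They are \emph{closed under duplication} if each is invariant under simultaneous permutations of rows and columns, and $Q \in \mathcal A_n$ implies $Q \otimes J_2 \in \mathcal A_{2n}$.
\end{definition}

The second condition says that a certificate stays valid when the vertices are relabeled, or when each is replaced by two adjacent twins. Both conditions hold for $\mathcal P_n$, for $\mathcal P_n+\mathcal N_n$, and for each fixed level of Parrilo's hierarchy \cite{Parrilo,KP}.

\begin{theorem}\label{thm:main}
Suppose the sets $\mathcal A_n \subseteq \mathcal C_n$ and the function $f$ in \eqref{eq:prog} satisfy the following:
\begin{enumerate}
\item The sets are closed under duplication and have polynomial size.
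\item $f(\bar K_2)=2$.
\item $f(G \boxtimes H) \leq f(G)f(H)$ for all graphs $G$ and $H$.
\end{enumerate}
Then $f(G) \geq \vartheta(G)$ for every graph $G$.
\end{theorem}

Most of the work goes into the weaker inequality $f \geq \vartheta'$. If it failed for $G$, it would fail by the same factor for many disjoint copies of $G$. We will show that the certificates for these unions need sums of squares of high degree, and then apply a theorem of Lee, Raghavendra and Steurer \cite{LRS}. Passing to powers of $G$ finally turns $\vartheta'$ into $\vartheta$.

The first lemma treats a solution of \eqref{eq:thetaprime} as if it were the second moment matrix of a random nonnegative vector. The idea that only $\mathcal P_n+\mathcal N_n$ is visible near a zero goes back to work on copositive matrices with a zero row \cite{LV}; see also \cite{BKT}. We need a quantitative dual form of it. Below, $y^\beta$ denotes a monomial in the variables $y_v$, $v \in V(G)$.

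\begin{lemma}\label{lem:moments}
Let $0<\lambda<\vartheta'(G)$. There is an $\eta>0$ such that, for every sufficiently large $d$, some linear functional $L$ on $\RR[y]$ with $L(1)=1$ has the following properties:
\begin{enumerate}
\item[(a)] $L(y^\beta g^2) \geq 0$ for all $\beta$ and all $g$ of degree at most $d$.
\item[(b)] $L(y_uy_vg)=0$ for every edge $uv$ and every $g$.
\item[(c)] $L(y^\beta\sum_vy_v) \leq 2d^{25}L(y^\beta)$ for all $\beta$.
\item[(d)] The numbers $\sigma=L(\sum_vy_v)$ and $\tau=L(\sum_vy_v^2)$ satisfy $\sigma \geq \eta$ and $\lambda\tau \leq (1-\eta)\sigma^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Add a small multiple of $I$ to an optimal solution of \eqref{eq:thetaprime} and rescale. This gives $X \in \mathcal P_n \cap \mathcal N_n$ with positive diagonal that vanishes on the edges and satisfies $\one^TX\one=1$ and $\lambda\tr X<1$. Choose $\theta \in (0,1)$ with $\lambda\tr X<\theta^2$, and put $p=\theta X\one$. The entries of $p$ are positive and sum to $\theta$. By Cauchy--Schwarz,
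\begin{equation}\label{eq:cs}
(p^Tz)^2 \leq \theta^2z^TXz \quad \text{for all } z.
\end{equation}
Define a functional $T$ by $T(1)=1$, $T(y_u)=p_u$, $T(y_uy_v)=X_{uv}$, and $T=0$ on monomials of higher degree.

Let $\nu$ be the sum, over the independent sets $S$ of size one or two, of Lebesgue measure on $[0,1]^S$, the other coordinates being zero. With $a=d^{25}$, set
\[
M(h)=a^{-5/2}\int h(ay)\,d\nu(y), \qquad L=\frac{T+M}{1+M(1)}.
\]
Both $T$ and $M$ satisfy (b). Both satisfy (c) for large $d$: the factor $1/\theta$ suffices for $T$, and $2a$ suffices for $M$. On monomials of degree at most two, $M$ is $O(a^{-1/2})$. Hence $\sigma \to \theta$ and $\tau \to \tr X$ as $d \to \infty$, which gives (d).

It remains to prove (a). Let $\deg g \leq d$, and write
\[
g_0=g(0), \qquad g_1=\nabla g(0), \qquad \xi=\langle X,\nabla^2g(0)\rangle, \qquad \zeta_u=(Xg_1)_u.
\]
Always $M(y^\beta g^2) \geq 0$. If $y^\beta$ has degree at least two, then also $T(y^\beta g^2)=T(y^\beta)g_0^2 \geq 0$. In the other cases, using \eqref{eq:cs} in the first line,
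\begin{equation}\label{eq:T}
\begin{split}
T(g^2)&=g_0^2+2g_0p^Tg_1+g_1^TXg_1+g_0\xi \geq (1-\theta^2)g_0^2+g_0\xi \geq -\frac{\xi^2}{4(1-\theta^2)},\\
T(y_ug^2)&=p_ug_0^2+2g_0\zeta_u \geq -\frac{\zeta_u^2}{p_u}.
\end{split}
\end{equation}

To see that $M$ makes up for these deficits, let $q$ be a polynomial of degree at most $D$ in one or two variables, with $D \geq 1$. The $j$th orthonormal Legendre polynomial on $[0,1]$ is bounded by $\sqrt{2j+1}$. By Markov's inequality, for $j \leq D$ each differentiation multiplies this bound by at most $2D^2$. Expanding $q$ in products of these polynomials and applying Cauchy--Schwarz, every second partial derivative of $q$ satisfies
\[
(\partial_u\partial_vq(0))^2 \leq 16D^8(D+1)^4\int q^2,
\]
where the integral is over the unit interval or square.

If $X_{uv} \neq 0$, then $\{u,v\}$ is one of the sets $S$ in the definition of $\nu$. Apply the last inequality to the restrictions of $g(ay)$ and $y_ug(ay)$ to $[0,1]^S$, and use $y_u^2 \leq y_u$ there. For a constant $C$ independent of $d$ and $g$, we obtain
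\[
a^4\xi^2 \leq Cd^{12}\int g(ay)^2\,d\nu, \qquad a^2\zeta_u^2 \leq Cd^{12}\int y_u\,g(ay)^2\,d\nu.
\]
Equivalently,
\[
M(g^2) \geq \frac{a^{3/2}}{Cd^{12}}\,\xi^2, \qquad M(y_ug^2) \geq \frac{a^{1/2}}{Cd^{12}}\,\zeta_u^2.
\]
Both coefficients tend to infinity with $d$. Together with \eqref{eq:T}, this proves (a).
\end{proof}

Under $L$, the total mass $\sum_vy_v$ is far from constant, so $L$ cannot yet be compared with a homogeneous inequality. Taking many independent copies repairs this. Call a function on a product set $W^m$ \emph{$d$-local} if it is a sum of functions that each depend on at most $d$ coordinates.

\begin{lemma}\label{lem:copies}
Let $0<\lambda<\vartheta'(G)$, let $d$ be sufficiently large, and let $N \geq d^{28}$. Let $Y$ be a symmetric matrix indexed by the vertex set $W$ of $\bar K_N \boxtimes G$. Suppose $Y$ vanishes on distinct nonadjacent pairs and has constant diagonal $\lambda' \leq N\lambda$. Then, for some $m$, the function
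\[
h(w_1,\dots,w_m)=\sum_{i,j=1}^m(Y_{w_iw_j}-1)
\]
on $W^m$ is not a sum of squares of $d$-local functions.
\end{lemma}
\begin{proof}
The first step is to construct a functional on the polynomials in $x_w$, $w \in W$. Let $L_N$ act on a monomial by applying $L$ from Lemma~\ref{lem:moments} in each of the $N$ copies of $G$ and multiplying the results. It inherits (b). It also inherits (a): on polynomials of degree at most $d$ in each copy, the bilinear form $(g,g') \mapsto L_N(x^\beta gg')$ is a Kronecker product of positive semidefinite forms.

Put $s=\sum_wx_w$. A monomial $x^\beta$ of degree at most $2d$ involves at most $2d$ copies. Each copy that it does not involve contributes $\sigma L_N(x^\beta)$ to $L_N(x^\beta s)$. By (a) and (c), therefore,
\[
(N-2d)\sigma L_N(x^\beta) \leq L_N(x^\beta s) \leq (N\sigma+4d^{26})L_N(x^\beta).
\]
By (b), only the diagonal of $Y$ contributes to $L_N(s^{2d-2}x^TYx)$, however large the entries on the edges are. Iterating the last display, starting from $L_N(1)=1$ and from $L_N(\sum_wx_w^2)=N\tau$, gives $L_N(s^{2d})>0$ and
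\[
\kappa:=\frac{L_N(s^{2d-2}x^TYx)}{L_N(s^{2d})} \leq \frac{\lambda\tau}{\sigma^2}\left(1+\frac{4d^{26}}{N\sigma}\right)^{2d}\left(1-\frac{2d}{N}\right)^{-2d}.
\]
By (d) and $N \geq d^{28}$, the right side is at most $1-\eta+O(1/d)$. Thus $\kappa<1$, and we can choose $m$ with
\begin{equation}\label{eq:m}
m(\lambda'-1)+m(m-1)(\kappa-1)<0.
\end{equation}

Next, let $x$ be a probability vector on $W$, and let $\EE_x$ denote the average over independent $w_1,\dots,w_m$ drawn from $x$. Functions $\phi,\psi$ of one coordinate satisfy
\[
\EE_x[\phi\psi]=\EE_x[\phi]\,\EE_x[\psi]+\frac12\sum_{u,v \in W}x_ux_v(\phi(u)-\phi(v))(\psi(u)-\psi(v)).
\]
Applying this in every coordinate gives the Efron--Stein decomposition \cite{ES}:
\[
\EE_x[g^2]=\sum_{S \subseteq [m]}2^{-|S|}\sum_{u,v \in W^S}\Bigl(\prod_{i \in S}x_{u_i}x_{v_i}\Bigr)\,g_{S,u,v}(x)^2.
\]
Here $g_{S,u,v}(x)$ is obtained from $g$ by taking the difference between the values $u_i$ and $v_i$ in each coordinate $i \in S$, and averaging over the other coordinates. Suppose $g$ is $d$-local. A summand of $g$ survives the differences only if it depends on all the coordinates in $S$. Hence $g_{S,u,v}=0$ for $|S|>d$. For $|S| \leq d$, since $s=1$ on probability vectors, $g_{S,u,v}$ can be written as a homogeneous polynomial of degree $d-|S|$.

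If $h$ were a sum of squares of $d$-local functions, computing $\EE_x[h]$ in two ways would give
\[
m(\lambda'-1)s^{2d}+m(m-1)\bigl(s^{2d-2}x^TYx-s^{2d}\bigr)=\sum_jx^{\beta_j}q_j(x)^2,
\]
with $\deg q_j \leq d$ and both sides homogeneous of degree $2d$. The two sides agree on all probability vectors, so they are equal as polynomials. But $L_N$ is negative on the left side by \eqref{eq:m}, and nonnegative on the right side.
\end{proof}

The third lemma removes the nonnegativity constraint from \eqref{eq:thetaprime} in high powers.

\begin{lemma}\label{lem:powers}
For every graph $G$, $\liminf_k\vartheta'(G^k)^{1/k} \geq \vartheta(G)$.
\end{lemma}
\begin{proof}
Write $\vartheta=\vartheta(G)$, and let $X=D+B$ be optimal in \eqref{eq:theta}, where $D$ is its diagonal part. Put $p=D\one$ and $P=pp^T$. Scaling the rows and columns of $X$ by a vector $z$ preserves all the constraints except the trace, so $z^TXz \leq \vartheta z^TDz$. Equality holds at $z=\one$, whence $X\one=\vartheta p$. Cauchy--Schwarz then shows that $X-\vartheta P$ is positive semidefinite. A row of $B$ vanishes whenever the corresponding entry of $D$ does, so $D+\delta|B|$ is positive semidefinite for some $\delta>0$.

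Fix $\varepsilon>0$ and an integer $t_0 \geq 1/(\varepsilon\delta)$, and put $\rho=\vartheta/(1+\varepsilon)$. Let $\Sym$ average a matrix indexed by $V(G)^k$ over all permutations of the $k$ coordinates. Set $Z_t=\Sym(D^{\otimes t} \otimes P^{\otimes(k-t)})$, and for $t_0<t \leq k$ define the positive semidefinite matrix
\[
U_t=\frac{1}{1+\varepsilon}\Sym\Bigl(\bigl[D^{\otimes(t-1)} \otimes (X-\vartheta P)+\varepsilon(D+\delta|B|)^{\otimes t}\bigr] \otimes P^{\otimes(k-t)}\Bigr).
\]
Expanding gives $U_t=Z_t-\rho Z_{t-1}+R_t$, where $R_t$ collects the terms with a factor $B$ or $|B|$. Thus $R_t$ vanishes on the diagonal and on the edges of $G^k$. The terms with exactly one such factor add up to
\[
\frac{1}{1+\varepsilon}\Sym\bigl(D^{\otimes(t-1)} \otimes (B+t\varepsilon\delta|B|) \otimes P^{\otimes(k-t)}\bigr),
\]
which is entrywise nonnegative because $t\varepsilon\delta \geq 1$. The other terms of $R_t$ are products of nonnegative matrices. Now telescope:
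\[
\rho^{k-t_0}Z_{t_0}+\sum_{t=t_0+1}^k\rho^{k-t}U_t=D^{\otimes k}+\sum_{t=t_0+1}^k\rho^{k-t}R_t.
\]
The left side is positive semidefinite, and its entries sum to at least $\rho^{k-t_0}$. The right side is nonnegative, has trace one, and vanishes on the edges. Hence $\vartheta'(G^k) \geq \rho^{k-t_0}$. Let $k \to \infty$ and then $\varepsilon \to 0$.
\end{proof}

The \emph{psd rank} of a nonnegative matrix is the least $r$ for which its entries can be written as $\langle U_i,Z_j\rangle$ with $U_i,Z_j \in \mathcal P_r$. We use the following result of Lee, Raghavendra and Steurer, in which $z_S$ lists the coordinates of $z$ in $S$ in increasing order.

\begin{theorem}[{\cite[Theorem~1.8]{LRS}}]\label{thm:lrs}
Suppose a nonnegative function $\tilde h$ on $\{0,1\}^q$ is not a sum of squares of polynomials of degree at most $d$. Then there is a $c>0$ such that, for all $\ell \geq 2q$, the matrix with entries $\tilde h(z_S)$, indexed by the $q$-subsets $S \subseteq [\ell]$ and the vectors $z \in \{0,1\}^\ell$, has psd rank at least $c(\ell/\log\ell)^{d/2}$.
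\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to show that $f \geq \vartheta'$ on all graphs. Indeed, we then have $f(G)^k \geq f(G^k) \geq \vartheta'(G^k)$, and Lemma~\ref{lem:powers} applies. So assume that $f(G)<\lambda<\vartheta'(G)$, and that the sets $\mathcal K_n$ have lifts of size $O(n^\gamma)$.

Take $d$ large, and let $N$ be the power of two with $d^{28} \leq N<2d^{28}$. The second and third conditions give $f(\bar K_N \boxtimes G) \leq Nf(G)<N\lambda$. Hence there is a matrix $Y$ as in Lemma~\ref{lem:copies} with $Q=Y-J_{|W|} \in \mathcal A_{|W|}$. Let $m$ and $h$ be given by that lemma. The function $h$ is nonnegative because $Q$ is copositive.

Put $b=\lceil\log_2|W|\rceil$. Since $b=O(\log d)$, we may fix $d$ so large that $\gamma b<d/2$. Choose a surjection $\psi\colon\{0,1\}^b \to W$, and define $\tilde h$ on $\{0,1\}^{bm}$ by applying $\psi$ to the $m$ consecutive blocks of bits and then applying $h$. Substituting a right inverse of $\psi$ into each block turns a polynomial of degree at most $d$ into a $d$-local function. Therefore $\tilde h$ satisfies the hypothesis of Theorem~\ref{thm:lrs}.

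Next, we find the matrix of that theorem among the copositivity inequalities for $\mathcal A_n$. Given $\ell \geq 2bm$, let $t$ be the power of two with $\ell^b \leq t<2\ell^b$, and put $n=t|W|$. By closure under duplication, the matrix $(Q_{\phi(i)\phi(j)})_{i,j}$ lies in $\mathcal A_n$ for every map $\phi\colon[n] \to W$ whose fibers all have size $t$. Identify the $b$-subsets of $[\ell]$ with distinct elements of $[n]$. There are at most $t$ of them, so for each $z \in \{0,1\}^\ell$ the assignment $B \mapsto \psi(z_B)$ on these subsets extends to such a map $\phi$. Call the resulting matrix $Q^z$. For a set $S \subseteq [\ell]$ of size $bm$, cut $S$ into $m$ consecutive blocks of size $b$, and let $x^S \in \{0,1\}^n$ be the indicator vector of these blocks. Then
\begin{equation}\label{eq:slack}
(x^S)^TQ^zx^S=\tilde h(z_S).
\end{equation}

Finally, we bound the psd rank of \eqref{eq:slack} by the usual factorization argument \cite{GPT}. Write $\mathcal K_n=\pi(\mathcal P_r \cap \mathcal L)$ with $\pi$ linear, $\mathcal L$ affine and $r=O(n^\gamma)$. After passing to a face of $\mathcal P_r$, we may assume that $\mathcal L$ contains a positive definite matrix. The linear function $Z \mapsto (x^S)^T\pi(Z)x^S$ is nonnegative on $\mathcal P_r \cap \mathcal L$, since $\mathcal K_n \subseteq \mathcal C_n$. By semidefinite duality, it agrees on $\mathcal L$ with $\langle U_S,Z\rangle+c_S$ for some $U_S \in \mathcal P_r$ and $c_S \geq 0$. Every $Q^z$ is the image of some point of $\mathcal P_r \cap \mathcal L$, so the psd rank of \eqref{eq:slack} is at most
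\[
r+1=O(n^\gamma)=O(\ell^{\gamma b}).
\]
As $\gamma b<d/2$, this contradicts Theorem~\ref{thm:lrs} when $\ell \to \infty$.
\end{proof}

For the zero matrix of order two we have $Q \odot 0=Q \otimes J_2$. Theorem~\ref{thm:main} therefore covers all permutation-invariant sets with the product property and $0,\Lambda \in \mathcal A_2$: if they beat $\vartheta$ on even one graph, they do not have polynomial size. In particular, no sets with polynomial-size semidefinite lifts lie between the Haemers polytopes of Theorem~\ref{thm:examples} and the copositive cones.

Permutation invariance cannot be dropped here. Let $G$ be the complement of the Schl\"afli graph. Let $\mathcal A_n$ be the convex hull of the matrices $Y-J_n$, where $Y$ is a Kronecker product of order $n$ whose factors are taken from $7(I+A_G)$, $\Lambda+J_2$ and $J_2$. These polytopes lie inside the Haemers polytopes, have the product property, and have only $O(n^2)$ vertices. Yet they give $f(G) \leq 7$ for the chosen labeling of $G$.

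Theorem~\ref{thm:main} concerns programs of the form \eqref{eq:prog}. It says nothing about other semidefinite formulations, or about polynomial-time algorithms in general. The size bound that we prove is only superpolynomial. Lemma~\ref{lem:copies} gives a degree that is a fixed power of the number of vertices, and exponential analogues of Theorem~\ref{thm:lrs} have recently appeared \cite{KL}. We therefore expect that, under the product property, size $\exp(n^{\Omega(1)})$ is necessary, but we have not proved this.

\end{document}
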